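\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\X}{\mathsf{X}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\Bb}{\mathcal{B}_b}
\newcommand{\oeta}{\overline{\eta}}
\newcommand{\toP}{\rightarrow_{\mathbb{P}}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for the Wasserstein Coupled Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two particle filters on the real line that are resampled jointly, through the optimal Wasserstein coupling of their weighted empirical measures. Ballesio, Jasra, von Schwerin and Tempone proved a central limit theorem (CLT) for the difference of the two estimators. We give a short, self-contained proof of their theorem in its full generality. It consists of an induction on time and one lemma, which rests on the fact that the distribution function of the coupling is the minimum of its marginal distribution functions. No moment bounds, martingales, triangular-array limit theorems or convergence of quantiles are needed. The induction also delivers the CLT for the filters, with an explicit variance, and it extends to bounded measurable functions and to optimal transport resampling in higher dimensions.
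\end{abstract}

\section{Introduction}

Filtering is the task of computing the law of a hidden Markov chain given the observations received so far. It is commonly carried out with a particle filter (PF), in which $N$ samples are repeatedly moved, weighted and resampled; see~\cite{fk}. When the hidden chain is a time-discretized diffusion, the cost can be lowered by the multilevel Monte Carlo method~\cite{giles}. One then has to estimate the difference between a fine and a coarse filter, and so one runs two PFs that are coupled as tightly as possible.

The delicate part of such a coupling is the resampling. In~\cite{mlpf} the resampled indices are maximally coupled, while schemes based on sorting and on optimal transport are discussed in~\cite{jacob}. Ballesio, Jasra, von Schwerin and Tempone~\cite{bjst} work in one dimension and feed the same uniform variable into the two empirical quantile functions. Their main theorem~\cite[Theorem 3.1]{bjst} is a central limit theorem (CLT) for this algorithm. Jasra and Yu~\cite{jasra_yu} prove CLTs for three other coupled PFs and quote this one.

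The only earlier proof that we know of is the one in~\cite[Appendix D]{bjst}, which follows the strategy of~\cite{jasra_yu}. It expands the error over all past times into local sampling errors and remainders, and treats these in six lemmas and two propositions. The lemmas concern the remainders, the variances and covariances, and the convergence of the empirical distribution functions, quantiles and couplings. The propositions are an $L_p$ bound and a joint CLT for the local errors. Their proofs are left to adaptations of the literature, in the second case of the martingale argument of~\cite[Theorem 9.3.1]{fk}.

In this article we prove the same theorem directly. Given the past, the new pairs of particles are i.i.d., so the conditional characteristic function of the error is an $N$th power. Its limit is determined by the first two conditional moments, and the CLT at the previous time controls both. The first moment involves only the marginals, so the coupling plays no part in it. The second moment only has to converge in probability, and for this it is enough that the coupling be continuous in its marginals. Thus the expansion, the $L_p$ bound, the covariance calculations and the joint CLT are all unnecessary. We use only the i.i.d.\ CLT, Slutsky's lemma, L\'evy's continuity theorem and basic properties of weak convergence~\cite{bill}.

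The ingredients have a history. Induction on time with conditional characteristic functions is the method of Chopin~\cite{chopin} and K\"unsch~\cite{kunsch} for a single PF. Their theorems do not cover the present algorithm, whose resampling step breaks up the existing pairs. Their proofs also call on a separate law of large numbers and treat the conditionally centered error by a separate limit theorem; we need neither step. Our one lemma plays the role of~\cite[Lemmas D.3--D.5]{bjst}, but is read off from the classical formula of Hoeffding~\cite{hoeffding} and Fr\'echet~\cite{frechet} for the distribution function of the coupling.

Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:theory} states the CLT and two extensions. Appendix~\ref{app:clt} contains the whole proof of the CLT. The extensions, on which that proof does not depend, are proved in Appendix~\ref{app:ext}.

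\section{Model and Algorithm}\label{sec:model}

\subsection{Notations}

Unless stated otherwise, $\X=\mathbb{R}$. The bounded measurable and the bounded continuous real functions on $\X$ are denoted by $\Bb(\X)$ and $\Cb(\X)$, and $\|\cdot\|$ is the supremum norm. For a measure $\mu$ and a kernel $K$, put $\mu(g)=\int g\,d\mu$, $K(g)(x)=\int g(y)K(x,dy)$ and $(\mu K)(g)=\mu(K(g))$. A kernel is Feller if it maps bounded continuous functions to bounded continuous functions. We write
$$
(\varphi\ominus\psi)(x,y)=\varphi(x)-\psi(y)
$$
for the function called $\varphi\otimes1-1\otimes\psi$ in~\cite{bjst}. A probability measure $\mu$ on $\mathbb{R}$ has distribution function $F_\mu$ and quantile function $F_\mu^{-1}(w)=\inf\{x:F_\mu(x)\geq w\}$. The symbols $\Rightarrow$ and $\toP$ stand for convergence in distribution and in probability as $N\to\infty$, and $\mathcal{N}(0,0)=\delta_0$.

\subsection{General Model}

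The index $s\in\{f,c\}$ labels the fine and the coarse model. We are given non-negative potentials $G_n\in\Bb(\X)$, initial laws $\eta_0^s$ and Markov kernels $M_n^s$. The predictors $\eta_n^s$ and the filters $\oeta_n^s$ are determined by
$$
\oeta_n^s(g)=\frac{\eta_n^s(G_ng)}{\eta_n^s(G_n)},\qquad
\eta_{n+1}^s=\oeta_n^sM_{n+1}^s,\qquad n\geq0,
$$
where $\eta_n^s(G_n)>0$ is understood. We are also given a coupling $\check\eta_0^W$ of $(\eta_0^f,\eta_0^c)$, and Markov kernels $\check M_n$ on $\X\times\X$ such that $\check M_n((x,y),\cdot)$ has marginals $M_n^f(x,\cdot)$ and $M_n^c(y,\cdot)$.

\subsection{Algorithm}

The Wasserstein coupling $W(\mu,\nu)$ is the law of $(F_\mu^{-1}(U),F_\nu^{-1}(U))$, with $U$ uniform on $(0,1)$. Its marginals are $\mu$ and $\nu$. Hence
\begin{equation}\label{eq:limit}
\check\eta_{n+1}^W=W(\oeta_n^f,\oeta_n^c)\check M_{n+1}
\end{equation}
is a coupling of $(\eta_{n+1}^f,\eta_{n+1}^c)$.

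The algorithm of~\cite{bjst} produces pairs $u_n^i=(x_n^{i,f},x_n^{i,c})$, $1\leq i\leq N$. Let $\check\eta_n^{N,W}=N^{-1}\sum_{i}\delta_{u_n^i}$, let $\eta_n^{N,f}$ and $\eta_n^{N,c}$ be its marginals, and put
$$
\oeta_n^{N,s}(g)=\frac{\eta_n^{N,s}(G_ng)}{\eta_n^{N,s}(G_n)}.
$$
(If the denominator vanishes, any convention will do, for instance $\oeta_n^{N,s}=\eta_n^{N,s}$.) The pairs $u_0^i$ are i.i.d.\ with law $\check\eta_0^W$. Given the particles up to time $n$, the pairs $u_{n+1}^i$ are i.i.d.\ with law
\begin{equation}\label{eq:algo}
\pi_{n+1}^N=W(\oeta_n^{N,f},\oeta_n^{N,c})\check M_{n+1}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{Central Limit Theorem}

Let $Q_n^s(g)=G_{n-1}M_n^s(g)$ and $Q_{p,n}^s=Q_{p+1}^s\cdots Q_n^s$ for $0\leq p\leq n$, where $Q_{n,n}^s$ is the identity. Define
$$
D_{p,n}^s(g)=\frac{Q_{p,n}^s(g-\eta_n^s(g))}{\eta_p^s(Q_{p,n}^s(1))},\qquad
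L_n^s(g)=\frac{G_n\cdot(g-\oeta_n^s(g))}{\eta_n^s(G_n)}.
$$
The following is~\cite[Theorem 3.1]{bjst}. That paper has the standing assumption that the distribution and quantile functions of the filters are continuous, which we do not need.

\begin{theorem}\label{theo:clt}
Let all the kernels $M_n^f$, $M_n^c$, $\check M_n$ be Feller and all the potentials $G_n$ belong to $\Cb(\X)$. If $n\geq0$ and $\varphi,\psi\in\Cb(\X)$, then
\begin{equation}\label{eq:pred}
\sqrt N\,[\check\eta_n^{N,W}-\check\eta_n^W](\varphi\ominus\psi)\Rightarrow\mathcal{N}\big(0,\sigma_n^{2,W}(\varphi,\psi)\big),
\end{equation}
with
$$
\sigma_n^{2,W}(\varphi,\psi)=\sum_{p=0}^n\check\eta_p^W\big([D_{p,n}^f(\varphi)\ominus D_{p,n}^c(\psi)]^2\big).
$$
\end{theorem}

The left side of~\eqref{eq:pred} is linear in $(\varphi,\psi)$, so the Cram\'er--Wold device gives the multivariate form~\cite[Corollary 3.1]{bjst}. A CLT for the filters is outlined in~\cite{bjst} without its variance. Here it is the midpoint of the induction.

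\begin{cor}\label{cor:filter}
In the setting of Theorem~\ref{theo:clt},
\begin{equation}\label{eq:filt}
\sqrt N\big\{[\oeta_n^{N,f}-\oeta_n^f](\varphi)-[\oeta_n^{N,c}-\oeta_n^c](\psi)\big\}
\Rightarrow\mathcal{N}\big(0,\sigma_n^{2,W}(L_n^f(\varphi),L_n^c(\psi))\big).
\end{equation}
\end{cor}

\subsection{Extensions}

Continuity and the form of $W$ matter at only one point of the proof, so both hypotheses are easy to relax.

\begin{prop}\label{prop:meas}
If the kernels $\check M_n$ are Feller, then \eqref{eq:pred} and \eqref{eq:filt} hold for potentials $G_n\in\Bb(\X)$ and all $\varphi,\psi\in\Bb(\X)$.
\end{prop}

A subset of $\mathbb{R}^d\times\mathbb{R}^d$ is cyclically monotone if any points $(x_1,y_1),\dots,(x_m,y_m)$ in it satisfy $\sum_j|x_j-y_j|^2\leq\sum_j|x_j-y_{j+1}|^2$, where $y_{m+1}=y_1$. McCann~\cite[Theorem 6, Corollary 14]{mccann} showed that two probability measures on $\mathbb{R}^d$, one of which has a Lebesgue density, have exactly one coupling with cyclically monotone support.

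\begin{prop}\label{prop:dim}
Let $\X=\mathbb{R}^d$ and let every $\oeta_n^f$ have a Lebesgue density. In~\eqref{eq:limit}, take $W$ to be the coupling with cyclically monotone support. In~\eqref{eq:algo}, take $W$ to be a measurable choice of a coupling that minimizes the mean squared distance. Then Theorem~\ref{theo:clt} and Corollary~\ref{cor:filter} remain true.
\end{prop}

\appendix

\section{Proofs for the CLT}\label{app:clt}

We first write the variance recursively. The function $L_n^s(g)$ has mean zero under $\eta_n^s$. Also, from $\oeta_n^sM_{n+1}^s=\eta_{n+1}^s$ and $\eta_k^sQ_{k+1}^s=\eta_k^s(G_k)\eta_{k+1}^s$,
$$
L_n^sM_{n+1}^s(g)=\frac{Q_{n+1}^s(g-\eta_{n+1}^s(g))}{\eta_n^s(G_n)},\qquad
\eta_p^s(Q_{p,n}^s(1))=\prod_{k=p}^{n-1}\eta_k^s(G_k).
$$
Therefore $D_{p,n+1}^s=D_{p,n}^sL_n^sM_{n+1}^s$ for $p\leq n$. When $\eta_{n+1}^f(\varphi)=\eta_{n+1}^c(\psi)=0$, this gives
\begin{equation}\label{eq:rec}
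\sigma_{n+1}^{2,W}(\varphi,\psi)=
\underbrace{\sigma_n^{2,W}\big(L_n^fM_{n+1}^f(\varphi),L_n^cM_{n+1}^c(\psi)\big)}_{=:\,a}
+\underbrace{\check\eta_{n+1}^W\big([\varphi\ominus\psi]^2\big)}_{=:\,b}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:clt} and Corollary~\ref{cor:filter}]
We use induction on $n$, each statement being asserted for all $\varphi,\psi\in\Cb(\X)$. By hypothesis, $L_n^s$ and $M_{n+1}^s$ preserve this class. At time $0$, \eqref{eq:pred} is the i.i.d.\ CLT.

\medskip\noindent
\emph{Step 1: \eqref{eq:pred} at time $n$ implies \eqref{eq:filt} at time $n$.}
Taking one of the two functions in~\eqref{eq:pred} to be zero shows that $\sqrt N[\eta_n^{N,s}-\eta_n^s](g)$ is tight for each $s$ and each $g\in\Cb(\X)$. In particular, $\eta_n^{N,s}(G_n)\toP\eta_n^s(G_n)>0$. On the event $\eta_n^{N,s}(G_n)>0$, whose probability tends to one, the definition of $L_n^s$ gives
$$
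\sqrt N[\oeta_n^{N,s}-\oeta_n^s](g)=\frac{\eta_n^s(G_n)}{\eta_n^{N,s}(G_n)}\cdot\sqrt N[\eta_n^{N,s}-\eta_n^s](L_n^s(g)).
$$
The ratio tends to one in probability and the other factor is tight, so dropping the ratio causes an error that tends to zero in probability. Subtract the case $(s,g)=(c,\psi)$ from the case $(f,\varphi)$ and apply~\eqref{eq:pred} to $(L_n^f(\varphi),L_n^c(\psi))$. This proves~\eqref{eq:filt}.

\medskip\noindent
\emph{Step 2: \eqref{eq:filt} at time $n$ implies \eqref{eq:pred} at time $n+1$.}
Adding constants to $\varphi$ and $\psi$ changes neither side of~\eqref{eq:pred}, so let $\eta_{n+1}^f(\varphi)=\eta_{n+1}^c(\psi)=0$. Put $h=\varphi\ominus\psi$. With $a,b$ as in~\eqref{eq:rec} and $Z\sim\mathcal{N}(0,a)$,
\begin{align}
\sqrt N\,\pi_{n+1}^N(h)&=\sqrt N\big\{\oeta_n^{N,f}(M_{n+1}^f(\varphi))-\oeta_n^{N,c}(M_{n+1}^c(\psi))\big\}\Rightarrow Z,\label{eq:first}\\
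\pi_{n+1}^N(h^2)&=W(\oeta_n^{N,f},\oeta_n^{N,c})\big(\check M_{n+1}(h^2)\big)\toP b.\label{eq:second}
\end{align}
Indeed, \eqref{eq:first} is~\eqref{eq:filt} for the functions $M_{n+1}^f(\varphi)$ and $M_{n+1}^c(\psi)$, which have mean zero under $\oeta_n^f$ and $\oeta_n^c$ respectively. Next, \eqref{eq:filt} with one function zero gives $\oeta_n^{N,s}(g)\toP\oeta_n^s(g)$ for all $g\in\Cb(\X)$. As $\check M_{n+1}(h^2)$ is bounded and continuous, \eqref{eq:second} follows from Lemma~\ref{lem:cont} below.

Fix $t\in\mathbb{R}$. The new pairs are conditionally i.i.d., so
$$
\mathbb{E}\big[e^{\mathrm{i}t\sqrt N\check\eta_{n+1}^{N,W}(h)}\big]=\mathbb{E}[Y_N],\qquad
Y_N=\big\{\pi_{n+1}^N(e^{\mathrm{i}th/\sqrt N})\big\}^N.
$$
By Taylor's formula, $Y_N=(1+z_N/N)^N$ with
$$
z_N=\mathrm{i}t\sqrt N\,\pi_{n+1}^N(h)-\frac{t^2}{2}\,\pi_{n+1}^N(h^2)+r_N,\qquad
|r_N|\leq\frac{|t|^3\|h\|^3}{6\sqrt N}.
$$
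By~\eqref{eq:first}, \eqref{eq:second} and Slutsky's lemma, $z_N\Rightarrow\mathrm{i}tZ-t^2b/2$. Since $(1+z/N)^N\to e^z$ uniformly on bounded subsets of $\mathbb{C}$, we get $Y_N\Rightarrow e^{\mathrm{i}tZ-t^2b/2}$. Finally $|Y_N|\leq1$, and so
$$
\mathbb{E}[Y_N]\rightarrow\mathbb{E}\big[e^{\mathrm{i}tZ-t^2b/2}\big]=e^{-t^2(a+b)/2}.
$$
By~\eqref{eq:rec} and L\'evy's continuity theorem, this is~\eqref{eq:pred} at time $n+1$.
\end{proof}

\subsection{Technical Result}

\begin{lem}\label{lem:cont}
Let $\mu^N,\nu^N$ be random and $\mu,\nu$ be deterministic probability measures on $\mathbb{R}$, with $\mu^N(g)\toP\mu(g)$ and $\nu^N(g)\toP\nu(g)$ for every $g\in\Cb(\mathbb{R})$. Then $W(\mu^N,\nu^N)(H)\toP W(\mu,\nu)(H)$ for every $H\in\Cb(\mathbb{R}^2)$.
\end{lem}

\begin{proof}
Since $F_\mu^{-1}(U)\leq x$ exactly when $U\leq F_\mu(x)$, the distribution function of $W(\mu,\nu)$ is
$$
(x,y)\mapsto\min\{F_\mu(x),F_\nu(y)\}.
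$$
Let $\mu_k\to\mu$ and $\nu_k\to\nu$ be deterministic, weakly convergent sequences. The corresponding minima converge whenever $x$ is not an atom of $\mu$ and $y$ is not an atom of $\nu$. Such points are dense, so by monotonicity there is convergence at every continuity point of the limit. Thus $W(\mu_k,\nu_k)(H)\to W(\mu,\nu)(H)$.

The weak topology is metrizable, so $W(\cdot,\cdot)(H)$ is continuous at $(\mu,\nu)$. By the definition of that topology, for each $\epsilon>0$ there are $\delta>0$ and $g_1,\dots,g_m\in\Cb(\mathbb{R})$ such that $|W(\mu',\nu')(H)-W(\mu,\nu)(H)|<\epsilon$ whenever $|[\mu'-\mu](g_j)|<\delta$ and $|[\nu'-\nu](g_j)|<\delta$ for all $j$. The pair $(\mu^N,\nu^N)$ meets these finitely many conditions with probability tending to one.
\end{proof}

\section{Proofs for the Extensions}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:meas}]
Run the induction of Appendix~\ref{app:clt} over $\Bb(\X)$, which is preserved by $L_n^s$ and $M_{n+1}^s$. Only~\eqref{eq:second} needs a further argument. Given $\epsilon>0$, choose $\varphi_1,\psi_1\in\Cb(\X)$ with $\eta_{n+1}^f([\varphi-\varphi_1]^2)<\epsilon^2$ and $\eta_{n+1}^c([\psi-\psi_1]^2)<\epsilon^2$, and put $h_1=\varphi_1\ominus\psi_1$. Minkowski's inequality gives $|b^{1/2}-\check\eta_{n+1}^W(h_1^2)^{1/2}|<2\epsilon$ and
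\begin{multline*}
\big|\pi_{n+1}^N(h^2)^{1/2}-\pi_{n+1}^N(h_1^2)^{1/2}\big|\\
\leq\big\{\oeta_n^{N,f}M_{n+1}^f([\varphi-\varphi_1]^2)\big\}^{1/2}
+\big\{\oeta_n^{N,c}M_{n+1}^c([\psi-\psi_1]^2)\big\}^{1/2}.
\end{multline*}
By~\eqref{eq:filt} at time $n$, the right side converges in probability to a number less than $2\epsilon$. By Lemma~\ref{lem:cont}, $\pi_{n+1}^N(h_1^2)\toP\check\eta_{n+1}^W(h_1^2)$. As $\epsilon$ is arbitrary, \eqref{eq:second} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Only the first paragraph of the proof of Lemma~\ref{lem:cont} uses the dimension. We replace it by the usual stability argument for optimal couplings (see~\cite{mccann} and~\cite[Theorem 1.1(a)]{segers}). Let $\mu$ have a density, and let $\mu_k\to\mu$ and $\nu_k\to\nu$ weakly, with $\mu_k,\nu_k$ finitely supported. The support of $W(\mu_k,\nu_k)$ is cyclically monotone, since otherwise shifting a small mass around a cycle would lower the cost. These couplings are tight, because their marginals are. Any weak limit point is a coupling of $(\mu,\nu)$. Its support is cyclically monotone, because each of its points is a limit of points of the approximating supports. By McCann's uniqueness theorem the limit point is $W(\mu,\nu)$, so $W(\mu_k,\nu_k)\to W(\mu,\nu)$ weakly. The second paragraph of the proof of Lemma~\ref{lem:cont} now applies with $\mu',\nu'$ restricted to finitely supported measures, which is all that~\eqref{eq:second} requires.
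\end{proof}

\begin{thebibliography}{99}

\bibitem{bjst}
M.~Ballesio, A.~Jasra, E.~von Schwerin and R.~Tempone (2020).
A Wasserstein coupled particle filter for multilevel estimation.
arXiv:2004.03981. Later published in \emph{Stoch. Anal. Appl.}; our numbering refers to the arXiv version.

\bibitem{bill}
P.~Billingsley (1999).
\emph{Convergence of Probability Measures}, 2nd ed. Wiley, New York.

\bibitem{chopin}
N.~Chopin (2004).
Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference.
\emph{Ann. Statist.}, {\bf 32}, 2385--2411.

\bibitem{fk}
P.~Del Moral (2004).
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, New York.

\bibitem{frechet}
M.~Fr\'echet (1951).
Sur les tableaux de corr\'elation dont les marges sont donn\'ees.
\emph{Ann. Univ. Lyon, Sect. A}, {\bf 14}, 53--77.

\bibitem{giles}
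M.~B.~Giles (2008).
Multilevel Monte Carlo path simulation.
\emph{Oper. Res.}, {\bf 56}, 607--617.

\bibitem{hoeffding}
W.~Hoeffding (1940).
Ma{\ss}stabinvariante Korrelationstheorie.
\emph{Schr. Math. Inst. Univ. Berlin}, {\bf 5}, 181--233.

\bibitem{jacob}
P.~E.~Jacob, F.~Lindsten and T.~B.~Sch\"on (2016).
Coupling of particle filters. arXiv:1606.01156.

\bibitem{mlpf}
A.~Jasra, K.~Kamatani, K.~J.~H.~Law and Y.~Zhou (2017).
Multilevel particle filters.
\emph{SIAM J. Numer. Anal.}, {\bf 55}, 3068--3096.

\bibitem{jasra_yu}
A.~Jasra and F.~Yu (2020).
Central limit theorems for coupled particle filters.
\emph{Adv. Appl. Probab.}, {\bf 52}, 942--1001. arXiv:1810.04900.

\bibitem{kunsch}
H.~R.~K\"unsch (2005).
Recursive Monte Carlo filters: algorithms and theoretical analysis.
\emph{Ann. Statist.}, {\bf 33}, 1983--2021.

\bibitem{mccann}
R.~J.~McCann (1995).
Existence and uniqueness of monotone measure-preserving maps.
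\emph{Duke Math. J.}, {\bf 80}, 309--323.

\bibitem{segers}
J.~Segers (2022).
Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508.

\end{thebibliography}

\end{document}
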